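# Beyond One Hidden Layer: Guaranteed Recovery of Hidden Features using Score Functions and Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-moments between the label and the score functions of the input reveal the weights of a two-layer network, because they form a low-rank tensor. This structure is lost as soon as the hidden units interact. We show that the same moments, of an order independent of dimension, width and depth, still determine the first layer. The result holds for any known smooth input density and linearly independent weights. It covers ReLU, GELU and erf units followed by an arbitrary multilinear function, and quantized or stochastic binary units followed by an arbitrary function. Our algorithm learns differential equations satisfied by the target and reads the weights off their leading coefficients, in polynomial time. As consequences, we learn intersections and decision lists of up to $d$ linearly independent halfspaces under every known isotropic log-concave distribution, and we unmix arbitrarily dependent sources with a piecewise polynomial joint density.

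## 1 Introduction

Janzamin, Sedghi and Anandkumar (2015) asked whether knowing the input density $p(x)$ makes neural networks tractable. For $f(x)=\sum_j a_j\sigma(\langle w_j,x\rangle+b_j)$, they showed that the cross-moment of the label with the third order score function is $\sum_j\lambda_jw_j^{\otimes3}$. Tensor decomposition then yields the weights. They left guarantees for deeper networks open.

Their identity relies on the output being linear in the hidden units. With more layers, the moment tensor is a dense core written in the unknown basis $w_1,\dots,w_k$. Every tensor has this form in every basis, so one such moment says nothing about individual weights.

We use relations between moments of different orders instead. The first layer forces the target to satisfy linear differential equations, whatever the coefficients of the later layers are. Score functions turn these equations into linear relations among observable moments. We prove that relations of bounded order determine the weights stably, and that the weights can be extracted efficiently.

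### 1.1 Summary of Results

Let $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ have unit columns. A unit is *visible* if its effect on the output does not average to nearly zero (Definition 1).

**Theorem 1 (Informal result for deep networks).** *Suppose that the input has a known smooth density, and that the network is of one of the following types.*

- *It has piecewise polynomial units, such as ReLU, followed by any polynomial of bounded degree in each variable.*
- *It has GELU or erf units, followed by any multilinear polynomial.*
- *It has quantized units, or stochastic binary units with probit or hard-sigmoid firing probabilities, followed by any function.*

*Then the weights of all visible units can be recovered to error $\epsilon$ with time and samples $\operatorname{poly}(d,1/s_{\min}(W),1/\epsilon)$.*

The upper network may have any depth and exponentially many parameters. Invisible units do not obstruct the recovery of the others. In the next two results, no visibility condition is needed.

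**Theorem 2 (Informal risk bound).** *Under any known isotropic log-concave density, intersections and decision lists of linearly independent halfspaces are learnable in time $\operatorname{poly}(d,1/s_{\min}(W),1/\epsilon)$.*

**Theorem 3 (Informal result for unlabeled data).** *Let $x=Az+\text{noise}$, where $A$ is invertible and the noise is Gaussian with unknown covariance. Suppose that the density of $z$ is a histogram or spline with boundedly many bins per coordinate. Then $A$ can be recovered, up to scaling and permutation of its columns, in polynomial time. The coordinates of $z$ may be arbitrarily dependent.*

### 1.2 Related works

**Learning neural networks.** Moment methods for one hidden layer were developed further by Zhong et al. (2017) and Awasthi et al. (2021). Zheng (2026) and Diakonikolas et al. (2026) remove the rank condition for positive sums of ReLUs. These works assume Gaussian inputs and a linear output.

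For deeper networks, Sedghi and Anandkumar (2014) recover a sparse first layer from many outputs. The closest work to Theorem 1 is that of Goel and Panigrahy (2019). They recover the layer below a well-behaved polynomial, assuming Gaussian inputs and high thresholds, which make the interactions between units weak. We allow general inputs and thresholds, and the interactions may dominate.

**Intersections of halfspaces.** For $k$ arbitrary halfspaces and constant accuracy, the classical bounds are quasi-polynomial under the Gaussian (Klivans et al., 2008) and exponential in $k$ under log-concave inputs (Vempala, 2010). Recent work treats label noise and general distributions (Tikhonov and Vasilyan, 2026; Alman et al., 2026), with running times that are not polynomial in $d$ and $k$.

**Unmixing.** The algorithms of Frieze et al. (1996) and Arora et al. (2012) rely on independent sources. Barin-Pacela et al. (2024) show that axis-aligned discontinuities of a density can replace independence for identifiability. Theorem 3 gives a polynomial-time guarantee of this kind for linear mixing.

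**Moment inversion.** Batenkov (2009) reconstructs univariate piecewise functions by computing an annihilating differential operator from their moments. We take this idea from him, and our operators (8) reduce to his for hard knots. In several variables, Lasserre and Putinar (2015) recover an algebraic boundary from moments of order proportional to its degree. For $k$ hyperplanes this means $d^{\Theta(k)}$ moments, whereas we use moments of bounded order.

We also draw on three other ideas. Kayal (2012) finds hidden coordinates of a polynomial from its Lie algebra of symmetries. Our Lemma 3 is a quantitative relative of the classical fact that symbols of annihilators vanish on the characteristic variety (Coutinho, 1995). We reason with pseudo-expectations as in Barak et al. (2015).

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Let $\mathcal W_n$ be the span of the differential operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le n$. We write $P^*$ for the formal adjoint of $P$. For operators, polynomials and tensors, $\|\cdot\|$ is the Euclidean norm of the coefficients. For matrices it is the spectral norm. Derivatives of non-smooth functions are taken in the sense of distributions.

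The integers $r,s\ge0$ and $q\ge1$ are fixed throughout. The positive constants $C,c$ depend only on them and may change from line to line. One parameter $K\ge2$ bounds the size of the instance.

A scalar, polynomial or operator is **moderate** if its degree is at most $C$ and its norm is at most $K^C$. Since $d\le K$ below, a product of boundedly many moderate objects is moderate.

### 2.2 Problem formulation

Let $H_0(z)=1_{\{z>0\}}$. For $\tau>0$, let $H_\tau(z)=\Phi(z/\tau)$, where $\Phi$ is the standard normal distribution function. Put $\delta_\tau=H_\tau'$. For a finite set $T$ of *knots*, define
$$\mathcal V(T,\tau)=\Big\{P(z)+\sum_{t\in T}P_t(z)H_\tau(z-t):\ \deg P,\ \deg P_t\le r\Big\}.$$
Our targets are the functions
$$f(x)=F(W^\top x),\qquad F\in\mathcal V(T_1,\tau_1)\otimes\cdots\otimes\mathcal V(T_k,\tau_k).\tag{1}$$
All of $k$, $W$, $T_j$, $\tau_j$ and $F$ are unknown.

**Networks covered.** The three types in Theorem 1 have $\mathbb E[y|x]$ of the form (1).

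- Bounded powers of a piecewise polynomial activation lie in some $\mathcal V(T,0)$.
- The erf unit $\Phi(z-t)$ and the GELU unit $(z-t)\Phi(z-t)$ lie in $\mathcal V(\{t\},1)$.
- Suppose that the bits $h_j$ fire independently given $x$, with probabilities $\sigma_j(z_j)$, and are fed to any function $g$. Then $F=\sum_hg(h)\prod_j\sigma_j^{h_j}(1-\sigma_j)^{1-h_j}$. For quantized units, expand in the indicators of the levels instead.

**Visibility.** Put $Z=z+\tau^2\partial$, and define
$$u_{t,a}=\frac{(Z-t)^a}{a!}H_\tau(z-t)\quad(a\ge0),\qquad u_{t,a}=\partial^{-a}H_\tau(z-t)\quad(a<0).$$
We have $\partial Z-Z\partial=1$ and $(Z-t)\delta_\tau(z-t)=0$. Hence, for every integer $a$,
$$\partial u_{t,a}=u_{t,a-1},\qquad (Z-t)u_{t,a}=(a+1)u_{t,a+1}.\tag{2}$$
Since $z=Z-\tau^2\partial$, we can expand $F$ in its $j$-th variable as
$$F=(\text{a polynomial in }z_j)+\sum_{t\in T_j}\sum_{|a|\le r}u_{t,a}(z_j)\,J_{j,t,a}(z_{-j}).\tag{3}$$
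The expansion is unique by Lemma 1. When $\tau_j=0$, only $a\ge0$ occurs, and $J_{j,t,a}$ is the jump of $\partial_j^aF$ across $z_j=t$.

**Definition 1.** A knot $t\in T_j$ is *visible* if, for some $a$ and some polynomial $\psi$ with $\deg\psi\le s$ and $\|\psi\|\le1$, the integral
$$\lambda=\int\psi(x)\,\delta_{\tau_j}(\langle w_j,x\rangle-t)\,J_{j,t,a}\;p(x)\,dx\tag{4}$$
converges absolutely and $|\lambda|\ge1/K$. A unit is visible if one of its knots is.

For example, take step, ReLU, erf or GELU units below a multilinear $g$, and let $\psi=1$. Then $\lambda$ is the integral of $\partial g/\partial h_j$ over the inputs at which unit $j$ switches on. If $g$ is monotone in $h_j$, this integral has no cancellation. For a two-layer ReLU network, $\lambda$ is the output weight times the density of $\langle w_j,x\rangle$ at the knot.

## 3 NN-FADE Algorithm

We call the method NN-FADE (Neural Network Features from Annihilating Differential Equations).

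### 3.1 Score functions

The score functions are $\mathcal S_i=(-1)^i\nabla^{(i)}p/p$ (Janzamin et al., 2014). The algorithm uses only the moments
$$M_{\alpha,\beta}=\int f(x)\,x^\alpha\,\partial^\beta p(x)\,dx,\qquad|\alpha|+|\beta|\le R.\tag{5}$$
If $x\sim p$ and $\mathbb E[y|x]=f(x)$, then $M_{\alpha,\beta}=(-1)^{|\beta|}\mathbb E[y\,x^\alpha\,\mathcal S_{|\beta|}(x)_\beta]$. The moments determine the functional
$$\Lambda(P)=\int f\cdot P^*p\,dx,\qquad P\in\mathcal W_R.$$

### 3.2 Learning the differential equations

Put $\rho=r+1$ and $m=q(2r+1)$. We look for equations in the space
$$\mathcal D=\operatorname{span}\{x^\alpha\partial^\beta\in\mathcal W_{m+\rho}:\ |\alpha|<m\ \text{ or }\ (|\alpha|,|\beta|)=(m,\rho)\}.$$
This space is invariant under linear changes of coordinates. The *symbol* of $D=\sum D_{\alpha\beta}x^\alpha\partial^\beta\in\mathcal D$ is
$$\operatorname{sym}_D(x,\xi)=\sum_{|\alpha|=m,\,|\beta|=\rho}D_{\alpha\beta}\,x^\alpha\xi^\beta .$$

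Let $N$ be a sufficiently large constant, and set $R=N+m+\rho$. Let $G$ be the matrix with entries $\Lambda(PD)$. Its rows are indexed by the monomials $P\in\mathcal W_N$ and its columns by the monomials $D\in\mathcal D$. Every $D\in\mathcal D$ with $Df=0$ lies in the kernel of $G$, by Lemma 2.

### 3.3 Extracting the weights

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $w\in\mathbb R^d$ of degree at most $6m$. It must satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}A^2\ge0$ and $\tilde{\mathbb E}[(\|w\|^2-1)A]=0$ whenever the degrees allow. Optimizing over these functionals is a semidefinite program of size $d^{O(m)}$.

**Algorithm 1 (NN-FADE).** The input consists of estimates of the moments (5), and parameters $\epsilon_1,\eta_1,\eta$.

1. Form the estimate $\hat G$. Let $D_1,D_2,\dots$ be its orthonormal right singular vectors with singular value at most $\eta$. Define
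$$\Psi(w)=\sum_i\big\|\operatorname{sym}_{D_i}(x-\langle w,x\rangle w,\ w)\big\|^2,$$
where the norm is that of a polynomial in $x$.
2. Draw $b_1,b_2\sim\mathcal N(0,I_d)$. For each $\vartheta$ in an $\eta$-grid of $[0,\pi]$, put $b=b_1\cos\vartheta+b_2\sin\vartheta$. Minimize $\tilde{\mathbb E}[\Psi(w)+\langle b,w\rangle^2]$ to within $\eta$, and record a top unit eigenvector $\hat w$ of $\tilde{\mathbb E}[ww^\top]$.
3. Keep $\hat w$ if $\Psi(\hat w)\le\eta_1$ and no vector already kept is within $2\epsilon_1$ of $\pm\hat w$.
4. For each kept $\hat w$, minimize
$$\big\|\hat G\big(\pi(\langle\hat w,x\rangle)^{2r+1}\,\Theta(\partial)\big)\big\|$$
to within $\epsilon_1$. Here $\pi$ is monic with $q$ roots in an $\epsilon_1$-grid of $[-K,K]$, and $\Theta$ is a form of degree $\rho$ with $\Theta(\hat w)=1$ and $\|\Theta\|\le K^{C_0}$. For each $\pi$ this is a convex problem. Output $\hat w$ and the roots of the best $\pi$.

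## 4 Recovery Guarantees

**Conditions for Theorem 4:**

- **Non-degeneracy of weights:** $k\le d\le K$, $\|w_j\|=1$ and $s_{\min}(W)\ge1/K$.
- **Activations:** $\tau_j\le K$. Each $T_j\subset[-K,K]$ has at most $q$ points, at mutual distance at least $1/K$.
- **Regularity:** $p\in C^R(\mathbb R^d)$, and $\int|f\,x^\alpha\partial^\beta p|\le K$ for $|\alpha|+|\beta|\le R$. The function $p$ need not be a probability density.

**Settings of the algorithm:** $\epsilon_1=(\epsilon/K)^{C_1}$, $\eta_1=\epsilon_1^{C_2}$ and $\eta=\eta_1^{C_3}$, where $C_0,\dots,C_3$ are sufficiently large constants.

**Theorem 4 (NN-FADE guarantees).** *Let $f$ have the form (1), assume the conditions above, and let $\epsilon\in(0,1)$. Suppose that the moments (5) are given to accuracy $(\epsilon/K)^C$. Then Algorithm 1 uses $(K/\epsilon)^C$ arithmetic operations, and the following hold with probability at least $1-1/(2K)$.*

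1. *Each output vector is within $\epsilon$ of $\pm w_j$ for some $j$, and different outputs correspond to different units.*
2. *Every visible unit has an output vector.*
3. *If $\tau_j=0$, then every visible knot of unit $j$ is within $\epsilon$ of one of the $q$ roots output for that unit, with the matching choice of sign.*

**Corollary 1 (Sample complexity).** *Assume the first two conditions. Let $x$ have a $C^R$ density with known score functions, and let $\mathbb E[y|x]=f(x)$. Suppose that*
$$\mathbb E\big[y^2(1+\|x\|)^{2R}\|\mathcal S_i(x)\|^2\big]\le K,\qquad0\le i\le R.\tag{6}$$
*Then $(K/\epsilon)^C$ independent samples give the conclusions of Theorem 4 with probability at least $1-1/K$.*

**Remark 1 (Inexact models).** Theorem 4 depends on the data only through the moments. It therefore tolerates errors in the score functions, and targets outside the class (1), as long as each moment changes by at most $(\epsilon/K)^C$.

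## 5 Risk Bounds

A *decision list of halfspaces* outputs a label $c_j\in\{0,1\}$ for the first $j$ with $\langle w_j,x\rangle>t_j$, and a default label if there is no such $j$. Intersections and unions are special cases.

**Theorem 5 (Log-concave inputs).** *Let $p$ be an isotropic log-concave density that can be evaluated up to a constant factor. Let the labels be given by a decision list of $k\le d$ halfspaces with arbitrary thresholds and $s_{\min}(W)\ge1/\kappa$. With time and samples $\operatorname{poly}(d,\kappa,1/\epsilon)$, one can find a decision list of at most $k$ halfspaces with error at most $\epsilon$, with probability at least $1-\epsilon$.*

No smoothness is assumed here. For instance, $p$ may be uniform on an isotropic convex body.

When all units are visible, the remaining layers can be trained as if the hidden features were observed.

**Corollary 2 (Training the upper layers).** *In the setting of Corollary 1, suppose that all units are visible. Risk at most $\epsilon$ is achievable in polynomial time, with probability at least $9/10$, in each of the following cases.*

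1. *The units are threshold gates and $y=g(h)\in\{\pm1\}$. The function $g$ lies in a class that is distribution-free PAC learnable in polynomial time and closed under permuting and negating inputs. The risk is the classification error.*
2. *The units are ReLUs, $g$ is a polynomial of total degree at most $r$, and $\|g\|,\|x\|,|y|\le K$. The risk is $\mathbb E|\hat f-f|^2$.*

The first case includes two-layer threshold networks, whose training is NP-hard in the worst case (Blum and Rivest, 1992).

## 6 Discussions and Extensions

### 6.1 Unmixing dependent sources

We can also let $f$ be the density of unlabeled data and take $p\equiv1$. Then (5) consists of ordinary moments, and visibility turns out to be automatic.

**Theorem 6 (Unmixing).** *Let $k=d$, and let $W$ and the $T_j$ satisfy the first two conditions of Theorem 4. Let $z$ have any probability density in $\bigotimes_j\mathcal V(T_j,0)$. Let $x=W^{-\top}z+\gamma$, where $\gamma\sim\mathcal N(0,\Gamma)$ is independent of $z$, and $\Gamma$ is unknown with $\|\Gamma\|\le K$. With $(K/\epsilon)^C$ operations and samples of $x$, all columns of $W$ can be recovered to error $\epsilon$, up to sign and order, with probability at least $1-1/K$.*

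The uniform distribution on a single cell gives the classical problem of learning a parallelepiped. Theorem 6 allows arbitrary masses on exponentially many cells.

### 6.2 Role of the conditions

Three examples with Gaussian input show why moments of bounded order need such conditions.

- **Visibility.** The parity of $k$ orthogonal gates with zero thresholds has no nonzero moment of order below $k$.
- **Linear independence.** The same is true of the function that alternates in sign between the sectors cut out by $k$ equally spaced lines in a plane. Compare Diakonikolas et al. (2020).
- **Bounded degree.** By counting dimensions, some nonconstant polynomial of degree at most $r$ in a single ReLU is orthogonal to the Hermite polynomials of degrees $1,\dots,r-1$. Hence $R$ must grow with $r$, and no fixed order handles arbitrary functions of ReLU units.

## 7 Proof Sketch

Consider the simplest case, with $k=d$ step units and zero thresholds. In the coordinates $z=W^\top x$, the target is unchanged when one coordinate is multiplied by a positive number. So it is annihilated by each $E_j=z_j\partial_j$.

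The difficulty is that the kernel of $G$ could contain other operators that merely annihilate the low moments. Suppose that $D=\sum A_{jl}z_l\partial_j$ is in the kernel. We have
$$Df=\sum_{j\ne l}A_{jl}\,z_l\,\delta_0(z_j)J_j,$$
where $J_j$ is the jump across $z_j=0$. The term $(j,l)$ is an eigenvector of each $E_i$. The eigenvalue is $-1$ for $i=j$, it is $1$ for $i=l$, and it is $0$ otherwise. Therefore
$$-\tfrac12\,\partial_lE_jE_l(E_l+1)\,Df=A_{jl}\,\delta_0(z_j)J_j .$$

The operator in front of $Df$ is unknown, but it has bounded degree. It is thus a combination of the row indices of $G$. Integrating against $p$ gives $A_{jl}\lambda_j=0$, where $\lambda_j$ is the coefficient (4) with $\psi=1$. The upper network and the density enter only at this last step.

Lemma 3 proves an identity of this kind for all targets (1), which shows that $\Psi$ nearly vanishes at the visible weights. Lemma 4 uses the true equations to show that $\Psi$ has no approximate zeros away from the weights. That proof uses only sums of squares, so it applies to the semidefinite program.

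## 8 Conclusion

Score function moments of bounded order determine the first layer of a large class of deep networks, and the layer can be computed from them in polynomial time. Our exponents are large and have not been optimized. The result requires $k\le d$, recovers only the weights of smooth units, and does not cover logistic or tanh units. Removing these restrictions remains open.

## Appendix A. Proof of Theorem 4

Complete $W$ to $V=[w_1,\dots,w_d]$ by an orthonormal basis of the orthogonal complement of its range. Put $z=V^\top x$, and for $l>k$ put $T_l=\emptyset$ and $\tau_l=0$. Since $\|V\|,\|V^{-1}\|\le K$, passing between $x$ and $z$ preserves moderateness.

Let $w_l^*$ be the dual basis, and write $\partial_l=\partial/\partial z_l$. Then $\partial_l=\langle w_l^*,\nabla_x\rangle$ and $\nabla_x=\sum_lw_l\partial_l$.

### A.1 Operators in one variable

Fix $T$ and $\tau$, and put $n=r+m+\rho$. Let $\mathcal U$ be spanned by the polynomials of degree at most $n$ and by the $u_{t,a}$ with $|a|\le n$. By (2), $\mathcal W_{m+\rho}$ maps $\mathcal V(T,\tau)$ into $\mathcal U$.

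Call a function *regular* if it has the form $P+\sum_tP_tH_\tau(\cdot-t)$ with polynomials of any degree. Call a distribution *singular* if it lies in the span of the $u_{t,a}$ with $a<0$. By (2), the singular span is invariant under $z$ and $\partial$.

**Lemma 1.** *There are moderate differential operators with the following actions.*

1. *For $|a|\le n$, $\Pi_{t,a}$ maps $u_{t,a}$ to $u_{t,-1}=\delta_\tau(\cdot-t)$. It annihilates the polynomials and all other $u_{t',a'}$ in $\mathcal U$.*
2. *Every element of $\mathcal U$ is uniquely the sum of a regular and a singular part, and $\operatorname{Reg}$ returns the regular part.*
3. *On regular functions with polynomial degrees at most $r+m$, $\tilde\partial$ differentiates the polynomials $P,P_t$ and leaves the factors $H_\tau$ unchanged.*

**Proof.** (1) Write $\delta_t^{(i)}=u_{t,-1-i}$, so that $(Z-t)\delta_t^{(i)}=-i\delta_t^{(i-1)}$. We compose four operators.

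- Apply $\partial^{n+1}$. This kills the polynomials and maps $u_{t',a'}$ to $\delta_{t'}^{(n-a')}$, where $0\le n-a'\le2n$.
- Let $\ell$ be the Lagrange polynomial that equals $1$ at $t$ and $0$ at the other knots. The polynomial $1-(1-\ell^{2n+1})^{2n+1}$ is $1$ modulo $(z-t)^{2n+1}$, and is $0$ modulo $(z-t')^{2n+1}$ for $t'\ne t$. Evaluated at $Z$, it keeps exactly the terms at $t$.
- The operator $\partial(Z-t)$ has eigenvalue $-i$ on $\delta_t^{(i)}$. A Lagrange polynomial in this operator keeps only $i=n-a$.
- Apply $(-1)^i(Z-t)^i/i!$ with $i=n-a$.

Each factor is moderate, because the knots are bounded and separated. The existence of the $\Pi_{t,a}$ also shows that the $u_{t,a}$ are linearly independent modulo polynomials.

(2) Let $0\le a\le n$. By (2), $(z-t)^aH_\tau(z-t)/a!$ equals $u_{t,a}$ plus a moderate combination of the $u_{t,a'}$ with $-a\le a'<a$. This unitriangular system gives the unique splitting. It also shows that the singular part of each $u_{t,a}$ is $B_{t,a}(\partial)u_{t,-1}$ for a moderate polynomial $B_{t,a}$. Take $\operatorname{Reg}=1-\sum_{t,a}B_{t,a}(\partial)\Pi_{t,a}$.

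(3) Take $\tilde\partial=\operatorname{Reg}\circ\,\partial$. ∎

The operator $\tilde\partial$ obeys the Leibniz rule for multiplication by polynomials, and $\tilde\partial^{r+1}$ vanishes on $\mathcal V(T,\tau)$. Invariance of the singular span gives
$$\operatorname{Reg}(z^a\partial^b\varphi)=z^a\tilde\partial^b\varphi\qquad\text{for }\varphi\in\mathcal V(T,\tau),\ a+b\le m+\rho.\tag{7}$$

### A.2 True equations

**Lemma 2.** *Let $P\in\mathcal W_R$. If the distribution $Pf$ is a locally finite measure $\nu$ with $\int|p|\,d|\nu|<\infty$, then $\Lambda(P)=\int p\,d\nu$.*

**Proof.** Let $\chi$ be a smooth compactly supported function equal to $1$ near the origin, and put $\chi_B(x)=\chi(x/B)$. The identity $\int fP^*\varphi=\int\varphi\,d\nu$ extends by mollification to compactly supported $C^R$ functions $\varphi$. Take $\varphi=\chi_Bp$ and let $B\to\infty$. Both sides converge by dominated convergence, using the regularity condition on the left. ∎

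In particular, if $L\in\mathcal D$ and $Lf=0$, then $GL=0$.

For each $l\le d$, let $\pi_l$ be monic with $q$ roots in $[-K,K]$ that include $T_l$. Define
$$L_l=\pi_l(z_l+\tau_l^2\partial_l)^{2r+1}\,\partial_l^{\,\rho}.\tag{8}$$
In the expansion (3), $\partial_l^\rho$ leaves only terms $\delta_t^{(i)}$ with $i\le2r$. The first factor of $L_l$ kills these, so $L_lf=0$. Moreover, $L_l$ is a moderate element of $\mathcal D$, and
$$\operatorname{sym}_{L_l}(x,\xi)=\langle w_l,x\rangle^m\langle w_l^*,\xi\rangle^\rho .$$
For $l>k$, the operators $x_h^m\partial_l^\rho\in\mathcal D$, $h\le d$, also annihilate $f$.

### A.3 Approximate equations

**Lemma 3.** *Let unit $j$ be visible, let $D\in\mathcal D$ be moderate, and put $E=(mr+1)(2r+1)$. Then*
$$\big\|\operatorname{sym}_D(x-\langle w_j,x\rangle w_j,\ w_j)\big\|\le K^C\|GD\|^{1/E}.$$

**Proof.** Write $D=\sum_\beta c_\beta(z)\partial^\beta$ in the coordinates $z$. The part of degree $m$ in the coefficient of $\partial_j^\rho$ is $\operatorname{sym}_D(x,w_j)$. Let $S(z_{-j})$ be its restriction to $z_j=0$. The point $x-\langle w_j,x\rangle w_j$ lies on this hyperplane, so it suffices to bound $\|S\|$.

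*Choice of a sparse direction.* Take a monomial of $S$ whose coefficient is largest in absolute value, and let $I$ be its set of variables. Then $|I|\le m$ and $j\notin I$. By interpolation on the grid $\{0,\dots,m\}^I$, some vector $e$ in this grid, extended by zeros, satisfies $|S(e)|\ge K^{-C}\|S\|$. Put $\theta=m!\,S(e)$. We will bound $\theta$.

*A triangular system.* Fix a visible knot $t\in T_j$, and write $J_a=J_{j,t,a}$. Define
$$\partial_e=\sum_{l\in I}e_l\partial_l,\qquad\tilde\partial_e=\sum_{l\in I}e_l\tilde\partial_l,\qquad F_i=\tilde\partial_e^{\,i}F,\qquad\nu_{i,a}=u_{t,-1}(z_j)\,\tilde\partial_e^{\,i}J_a .$$
Both $F_i$ and $\nu_{i,a}$ vanish for $i>mr$, since $|I|\le m$.

Let $\operatorname{Reg}_I$ be the product of the operators $\operatorname{Reg}$ in the variables of $I$. Let $\tilde\partial^\beta$ denote $\partial^\beta$ with $\partial_l$ replaced by $\tilde\partial_l$ for $l\in I$ only. By (7), $\operatorname{Reg}_I DF=\sum_\beta c_\beta\tilde\partial^\beta F$. Each $c_\beta$ has degree at most $m$, so the Leibniz rule gives
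$$\tilde\partial_e^{\,i+m}\operatorname{Reg}_I DF=\sum_\beta\sum_{h=0}^m\binom{i+m}{h}(\partial_e^hc_\beta)\,\tilde\partial^\beta F_{i+m-h}.\tag{9}$$

For $0\le i\le mr$ and $|a|\le r$, apply $\Pi_{t,a-\rho}$ to (9) in the variable $z_j$. By (2), differential operators in $z_j$ preserve the polynomials and the span of each family $(u_{t',a'})_{a'}$. So only the terms of (3) at the knot $t$ contribute. They are of three kinds.

- Terms with $h<m$ give moderate operators applied to $\nu_{i',a'}$ with $i'>i$.
- For $h=m$, the factor $\partial_e^mc_\beta$ is a constant, which vanishes unless $|\beta|=\rho$. Since $\partial_j^{\beta_j}u_{t,a'}=u_{t,a'-\beta_j}$, only $a'=a-\rho+\beta_j$ survives. If $\beta_j<\rho$, we get a moderate operator applied to $\nu_{i,a'}$ with $a'<a$.
- The remaining term has $h=m$ and $\partial^\beta=\partial_j^\rho$. It gives $\binom{i+m}{m}\theta\,\nu_{i,a}$.

Order the $E$ pairs $(i,a)$ by decreasing $i$, and then by increasing $a$. We have shown that
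$$\theta\,\nu_{i,a}=P_{i,a}\,Df+\sum_{(i',a')\text{ before }(i,a)}P_{i,a}^{i',a'}\,\nu_{i',a'}$$
with moderate operators. The scalar $\theta$ is also moderate. Successive substitution therefore gives
$$\theta^E\nu_{0,a}=Q_a\,Df\tag{10}$$
for moderate operators $Q_a$ whose degrees are bounded in terms of $r$ and $q$ alone.

*Conclusion.* Take $a$ and $\psi$ from Definition 1. Choose $N$ large enough, in terms of $r,q,s$, that $\psi Q_a\in\mathcal W_N$. Lemma 2 and (10) give
$$|\theta|^E/K\le|\theta^E\lambda|=|\Lambda(\psi Q_aD)|\le\|\psi Q_a\|\,\|GD\|\le K^C\|GD\|.\qquad∎$$

The assumed accuracy of the moments ensures $\|\hat G-G\|\le\eta^2$. Thus $\|GD_i\|\le2\eta$ for each of the at most $K^C$ vectors in Step 1. By Lemma 3,
$$\Psi(w_j)\le K^C\eta^c\qquad\text{for every visible unit }j.\tag{11}$$

### A.4 Recovering the weights

Put $c_l(w)=\langle w_l^*,w\rangle$ and $v_l(w)=w_l-\langle w_l,w\rangle w$. Note that $w=\sum_lc_l(w)w_l$.

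**Lemma 4.** *For every pseudo-expectation and every $l\le d$,*
$$\tilde{\mathbb E}\big[c_l^2\|v_l\|^2\big]\le K^C(\tilde{\mathbb E}\Psi+\eta^2)^{1/m}.$$

**Proof.** Pseudo-expectations satisfy the Cauchy–Schwarz inequality. Together with the sphere constraint, this shows that every monomial has value in $[-1,1]$.

Let $L\in\mathcal D$ be moderate with $GL=0$. Then $\|\hat GL\|\le\eta^2\|L\|$. Hence $L=\sum_ia_iD_i+L'$ with $\|a\|\le\|L\|$ and $\|L'\|\le\eta\|L\|$.

Let $A(w)$ be one coefficient of the polynomial $x\mapsto\operatorname{sym}_L(x-\langle w,x\rangle w,w)$. Decompose it correspondingly as $A=\sum_ia_iA_i+A'$. The polynomial $2\|a\|^2\Psi+2A'^2-A^2$ is a sum of squares of degree at most $6m$. Therefore
$$\tilde{\mathbb E}A^2\le K^C(\tilde{\mathbb E}\Psi+\eta^2).\tag{12}$$

For $L=L_l$, the coefficient of $x_h^m$ is $A=v_{l,h}^mc_l^\rho$. Put $Y=c_lv_{l,h}$, which has degree three. Then $Y^{2m}=c_l^{2(m-\rho)}A^2$. Since $(K\|w\|)^{2(m-\rho)}-c_l^{2(m-\rho)}$ is a sum of squares, (12) also bounds $\tilde{\mathbb E}Y^{2m}$.

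By Cauchy–Schwarz, the sequence $\tilde{\mathbb E}Y^{2i}$, $0\le i\le m$, is log-convex. So $\tilde{\mathbb E}Y^2\le(\tilde{\mathbb E}Y^{2m})^{1/m}$. Summing over $h$ completes the proof. ∎

**Proof of part 1.** Let $\hat w$ be a unit vector with $\Psi(\hat w)\le\eta_1$. Evaluation at $\hat w$ is a pseudo-expectation, and some $l$ has $|c_l(\hat w)|\ge1/d$. Lemma 4 gives $\|v_l(\hat w)\|\le K^C\eta_1^c$. For large $C_2$, it follows that $\hat w$ is within $\epsilon_1$ of $\pm w_l$.

Suppose that $l>k$. Then $d\ge2$, so some coordinate has $\hat w_h^2\le1/2$. Apply (12) to $L=x_h^m\partial_l^\rho$, with $A=(1-\hat w_h^2)^mc_l(\hat w)^\rho$. This contradicts $|c_l(\hat w)|\ge1/d$, so $l\le k$.

Finally, $\|w_i\pm w_j\|\ge\sqrt2/K>4\epsilon_1$ for $i\ne j$. So Step 3 keeps exactly one vector for each unit that has a candidate passing the test.

**Proof of part 2.** For $j\ne l$, let
$$\Delta_{jl}=\langle b_1,w_j\rangle\langle b_2,w_l\rangle-\langle b_1,w_l\rangle\langle b_2,w_j\rangle .$$
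Given $b_1$, this is Gaussian with standard deviation at least $|\langle b_1,w_j\rangle|/K$. By a union bound, with probability at least $1-1/(2K)$, all $|\Delta_{jl}|\ge K^{-C}$ and $\|b_1\|,\|b_2\|\le K^C$. Assume that this event holds.

Fix a visible unit $j$. At the angle for which $\langle b,w_j\rangle=0$, we have
$$|\langle b,w_l\rangle|=\frac{|\Delta_{jl}|}{\sqrt{\langle b_1,w_j\rangle^2+\langle b_2,w_j\rangle^2}}\ge K^{-C}\qquad(l\ne j).$$
At the nearest grid angle these lower bounds persist, and $|\langle b,w_j\rangle|\le K^C\eta$.

Evaluation at $w_j$ is feasible in Step 2. By (11), the computed pseudo-expectation therefore satisfies $\tilde{\mathbb E}\Psi+\tilde{\mathbb E}\langle b,w\rangle^2\le K^C\eta^c$. Now use the identity
$$\langle b,w_l\rangle c_l=c_l\langle b,v_l\rangle+c_l\langle w_l,w\rangle\langle b,w\rangle .$$
Squaring it and applying Lemma 4 gives
$$\langle b,w_l\rangle^2\,\tilde{\mathbb E}c_l^2\le2\|b\|^2\,\tilde{\mathbb E}[c_l^2\|v_l\|^2]+2K^2\,\tilde{\mathbb E}\langle b,w\rangle^2\le K^C\eta^c .$$
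Thus $\tilde{\mathbb E}c_l^2\le K^C\eta^c$ for all $l\ne j$.

Expand $w=\sum_lc_lw_l$. Cauchy–Schwarz and $\operatorname{tr}\tilde{\mathbb E}[ww^\top]=1$ give
$$\|\tilde{\mathbb E}[ww^\top]-w_jw_j^\top\|\le K^C\eta^c .$$
So $\hat w$ is within $K^C\eta^c$ of $\pm w_j$. The polynomial $\Psi$ is even and moderate. By (11), $\Psi(\hat w)\le K^C\eta^c\le\eta_1$ for large $C_3$, and the candidate passes the test.

### A.5 Recovering the knots

**Proof of part 3.** Let $\tau_j=0$. After reflecting $z_j$ if necessary, we may assume $\|\hat w-w_j\|\le\epsilon_1$.

Round the roots of $\pi_j$ to the grid, and take $\Theta(\xi)=(\langle w_j^*,\xi\rangle/\langle w_j^*,\hat w\rangle)^\rho$. This pair is feasible in Step 4 for large $C_0$, and its operator is within $K^C\epsilon_1$ of $L_j$. Since $\|G\|\le K^C$, the optimum is at most $K^C\epsilon_1$.

Let $(\pi,\Theta)$ be the pair returned, and put $D=\pi(z_j)^{2r+1}\Theta(\nabla_x)$. Then $\|GD\|\le K^C\epsilon_1$ and $\Theta(w_j)\ge1/2$.

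Fix a visible knot $t$. Because $\tau_j=0$, the distribution $(z_j-t)^h\partial_j^iu_{t,a'}$ is a multiple of $u_{t,a'-i+h}$. Expanding $D$ around $z_j=t$ therefore gives
$$\Pi_{t,a-\rho}\,Df=\theta\,\nu_{0,a}+\sum_{a'<a}P_{a,a'}\,\nu_{0,a'},\qquad\theta=\pi(t)^{2r+1}\Theta(w_j),$$
with moderate operators $P_{a,a'}$. Substitution and Lemma 2 yield $|\theta|^{2r+1}\le K^C\epsilon_1$, exactly as in Lemma 3.

Hence $|\pi(t)|\le K^C\epsilon_1^c\le\epsilon^q$ for large $C_1$. Since $\pi$ is monic of degree $q$, it has a root within $\epsilon$ of $t$.

The algorithm solves $(K/\epsilon)^C$ eigenvalue problems and bounded convex programs, each of size $K^C$. This completes the proof of Theorem 4. ∎

## Appendix B. Proofs of the Corollaries

**Proof of Corollary 1.** The derivatives of $p$ vanish almost everywhere on $\{p=0\}$. So (6) and Cauchy–Schwarz imply the regularity condition, and $(-1)^{|\beta|}y\,x^\alpha\mathcal S_{|\beta|}(x)_\beta$ is an unbiased estimator of $M_{\alpha,\beta}$. Its variance is at most $K$. Apply Chebyshev's inequality and a union bound over the $K^C$ moments. ∎

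**Proof of Corollary 2.** We may assume $K\ge100$. Run Algorithm 1 with $q=1$ and accuracy $\epsilon'$.

(1) By (6), $\mathbb E\|x\|^2\le K$, and every one-dimensional marginal has density at most $\mathbb E\|\mathcal S_1\|\le\sqrt K$. The estimated bits therefore agree with the true bits, up to order and negation, except with probability $K^C(\epsilon')^c$. Choose $\epsilon'$ inverse polynomially small, so that with probability at least $0.99$ they agree on every example used by the learner for $g$. Then run that learner.

(2) Use as features the monomials of degree at most $r$ in the $2k$ values $(\pm(\langle\hat w_j,x\rangle-\hat t_j))_+$. These features are bounded by $K^C$. Since ReLU is Lipschitz, some coefficient vector of norm at most $K$ approximates $f$ within $K^C\epsilon'$ on $\|x\|\le K$. With $(K/\epsilon)^C$ fresh samples, the empirical squared loss is uniformly accurate over this ball of coefficients. Least squares over the ball then has risk at most $\epsilon$. ∎

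## Appendix C. Proof of Theorem 5

We use two known results.

- An isotropic log-concave density satisfies $p(u)\ge e^{-Cd}\sup p$ for $\|u\|\le1/9$. Its one-dimensional marginals have density at most $1$ (Lovász and Vempala, 2007, Theorem 5.14 and Lemma 5.5).
- Let $\mu$ be a log-concave measure on a convex body of diameter at most $\Delta$. If the body is partitioned into $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge t$, then $\mu(S_3)\ge(2t/\Delta)\min\{\mu(S_1),\mu(S_2)\}$ (Lovász and Simonovits, 1993).

Take $r=s=0$ and $q=1$. Put $n_1=\lceil Cd\log(2d/\epsilon)/\epsilon\rceil$, $\zeta=\epsilon/(20n_1)$ and $B=\sqrt{d/\zeta}$.

**Smoothing the density.** Let $p_B$ be $p$ conditioned on $\|x\|\le B$, an event of probability at least $1-\zeta$. We obtain labeled samples from $p_B$ by rejection.

Let $X\sim p_B$, and let $U$ be independent with density $\omega(u)\propto(1-81\|u\|^2)_+^{2R}$. Put $\varrho=c\zeta/d$, and let $\tilde p$ be the density of $(1-\varrho)X+\varrho U$. It is log-concave, of class $C^R$, and supported in the ball of radius $B$.

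For $x=(1-\varrho)x'+\varrho u$ with $\|u\|\le1/9$, log-concavity gives
$$p_B(x)\ge p_B(x')^{1-\varrho}p_B(u)^\varrho\ge e^{-Cd\varrho}p_B(x').$$
So the ratio $A(x,u)=(1-\varrho)^{-d}p_B(x')/p_B(x)$ is at most $1+\zeta$. It can be computed without the normalizing constant. Differentiating the convolution gives
$$\partial^\beta\tilde p(x)=p_B(x)\;\mathbb E_U\Big[A(x,U)\,\varrho^{-|\beta|}\,\frac{\partial^\beta\omega(U)}{\omega(U)}\Big].$$

Taking $\beta=0$ shows that $\tilde p\le(1+\zeta)p_B$, so $\tilde p$ is within $2\zeta$ of $p$ in total variation. The variable $1-81\|U\|^2$ has the $\operatorname{Beta}(2R+1,d/2)$ law, so $\mathbb E(\partial^\beta\omega/\omega)^2\le(2d)^C$ for $|\beta|\le R$. Thus the moments (5) with respect to $\tilde p$ have unbiased estimators with second moment at most $(d/\zeta)^C$.

**Recovering the heavy gates.** Thresholds outside $[-B-1,B+1]$ may be clipped to this interval without changing $f$ on the ball.

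The jump of a decision list across its $j$-th hyperplane takes values only in $\{0,1\}$ or only in $\{0,-1\}$. Hence the coefficient $|\lambda_j|$ in (4), with $\psi=1$, is the $\tilde p$-weighted area of the part of the decision boundary on that hyperplane.

Call gate $j$ *heavy* if $|\lambda_j|\ge\zeta/(2Bd)$, and *light* otherwise. Apply Theorem 4 with $K=(\kappa d/\zeta)^C$ and accuracy $\epsilon'=\zeta/(2d(B+1))$. It returns at most $k$ hyperplanes, which include approximations to all the heavy ones.

**Discarding the light gates.** The sublist of heavy gates partitions the ball into at most $k+1$ convex cells, according to the first heavy gate that fires. Inside a cell, $f$ can change only across light hyperplanes. The total weighted area of these boundaries is at most $\zeta/(2B)$.

Apply the isoperimetric inequality in each cell and let $t\to0$. The minority label in a cell then has mass at most $2B$ times the weighted area of the boundary inside that cell. So the heavy sublist, with each cell given its majority label, has error at most $\zeta$ under $\tilde p$.

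**Fitting the list.** Replace the heavy hyperplanes by their estimates. Inside the ball, this changes predictions only on $k$ slabs of half-width $\epsilon'(B+1)$. Their total probability under $p$ is at most $\zeta$. Hence some decision list over the recovered hyperplanes has error at most $5\zeta$ under $p$.

With probability at least $1-\epsilon/4$, this list is consistent with $n_1$ fresh examples. In that case the greedy algorithm of Rivest (1987) finds a consistent list. There are $2^{O(k\log(2k))}$ lists over the recovered hyperplanes. By a union bound, with probability at least $1-\epsilon/4$, every consistent list has error at most $\epsilon$. ∎

## Appendix D. Proof of Theorem 6

Let $F$ be the density of $z$. On each unbounded cell it is an integrable polynomial, and hence zero. So $F$ is supported in $[-K,K]^d$. Put $f(x)=|\det W|\,F(W^\top x)$ and $p\equiv1$. The regularity condition holds after replacing $K$ by $K^C$.

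**Every unit is visible.** With $\psi=1$, the integral (4) is the jump $\lambda_{t,a}$ at $t$ of the $a$-th derivative of the marginal density of $z_j$. This density vanishes near $-\infty$, so it equals $\sum_{t,a}\lambda_{t,a}u_{t,a}$. It integrates to $1$ over $[-K,K]$. Therefore
$$\max_{t,a}|\lambda_{t,a}|\ge\frac1{q(r+1)(2K)^{r+1}}.$$
After replacing $K$ by $K^C$, all units are visible.

**Gaussian noise preserves symbols.** The observed density is $f'=f*\mathcal N(0,\Gamma)$. Let $P\mapsto\tilde P$ be the automorphism of the algebra of differential operators that replaces $x$ by $x-\Gamma\nabla$ and fixes $\nabla$.

Gaussian integration by parts gives $Pf'=(\tilde Pf)*\mathcal N(0,\Gamma)$. Integrating, we see that the functional of $f'$ is $\Lambda'(P)=\Lambda(\tilde P)$. The substitution and its inverse preserve $\mathcal W_N$ and $\mathcal D$, and have norm at most $K^C$ on these spaces. Every new term has lower degree in $x$, so $\operatorname{sym}_{\tilde D}=\operatorname{sym}_D$.

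Let $G'$ be the matrix formed from $f'$. Then $\|G\tilde D\|\le K^C\|G'D\|$, so Lemma 3 holds for $G'$. Also, the kernel of $G'$ contains moderate operators with the symbols listed in Section A.2. Section A.4 uses only these two facts, so Steps 1–3 recover every $w_j$.

The moments required are $\mathbb E x^\alpha$ for $|\alpha|\le R$. Their estimators have variance at most $K^C$, so $(K/\epsilon)^C$ samples suffice. ∎
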